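# Cooperative online convex optimization without cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative online learning protocol of Cesa-Bianchi, Cesari and Monteleoni [CCM20], in which an adversary activates one agent per round and only the loss function reaches that agent's neighbors. On a typical network of $n$ agents, their bounds place the minimax regret between $\sqrt{T\log n}$ and $\sqrt{nT/\log n}$. We show that for Lipschitz convex losses on bounded Euclidean domains it is $n^{1/4}\sqrt T$, up to a factor $O(\log^{3/2}T)$. Our upper bound holds on every network, directed or not, and replaces cliques by expanders. We prove that on directed networks a logarithmic factor in $T$ is unavoidable. We also prove that the Lovász number cannot replace our spectral parameter: on some networks it underestimates the regret by a factor $n^{1/4-o(1)}$. Our main tool is a *dyadic kernel* that keeps the agents' trajectories close without any exchange of predictions or gradients.

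## 1 Introduction

Many online learning systems consist of several agents serving one stream of requests. Each request reaches one agent, who makes a decision and incurs a loss. The system is then compared with the best fixed decision for the whole stream. Over $T$ rounds, $n$ isolated agents suffer regret of order $\sqrt{nT}$, while agents who see every loss suffer only $\sqrt T$.

Cesa-Bianchi et al. [CCM20] interpolate between these cases with a network in which the loss function of the active agent is revealed to its neighbors. When the active agent is drawn at random, they show that the optimal regret is of order $\sqrt{\alpha T}$, where $\alpha$ is the independence number. When an adversary picks the active agent, treating all received losses alike can cause linear regret. Their remedy is to partition the network into cliques and discard all feedback between cliques. This gives regret $O(\sqrt{\bar\chi T})$, where $\bar\chi$ is the clique cover number, and leaves open the gap between $\alpha$ and $\bar\chi$.

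This gap is usually huge. Almost every graph has $\alpha=\Theta(\log n)$ and $\bar\chi=\Theta(n/\log n)$, so the two bounds essentially match full cooperation and no cooperation. Cliques are hard to avoid, however. A convex loss is normally used through its gradient at the point that was played. Members of a clique can share one history and so know this point. Other neighbors cannot compute it, because it depends on losses they never saw. This leads to the question:

> *How much can agents gain from sharing losses when they cannot reconstruct each other's decisions?*

### 1.1 Our contribution

We determine the minimax regret $R_T(G)$ of this protocol on almost every network $G$, up to a logarithmic factor. The algorithm is deterministic, works for every bounded convex domain, and has no dependence on the dimension. It uses no communication beyond the losses. We assume that agents know the network, the round number, and the sender of each loss.

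**Our results.** Let $\sigma(G)$ be one plus the operator-norm distance from the all-ones matrix to the nonnegative matrices supported on the network.

- Our main result (Theorem 6) is that $R_T(G)=O\big(\sqrt{\sigma(G)T\log^3T}\big)$ on every network. The bound also holds for a covering version of $\sigma$ that never exceeds $\bar\chi$.
- This is tight up to the logarithm on random graphs and optimal expanders (Corollary 9). On $G(n,p)$ the rate is $(n/p)^{1/4}\sqrt T$.
- Some logarithm is necessary. On a random tournament, where every link is one-way, $\sigma=O(\sqrt n)$ but $R_T^2/T=\Omega(\min\{n,\sqrt n\log T\})$ for $T\ge n^2$ (Corollary 12). Its links give a polynomial gain at polynomial horizons and no gain as $T\to\infty$.
- Some undirected networks have Lovász number at most $n^{1/2+o(1)}$ and regret $n^{1/2-o(1)}\sqrt T$ (Theorem 15). Letting the active agent announce one subgradient would reduce this to $n^{1/4+o(1)}\sqrt T$.

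**Our techniques.** Each agent simulates an imaginary *observer* who sees all losses, using a reweighted sample of them. The simulation evaluates gradients at its own points, so its errors feed back into its trajectory. Ordinary gradient descent controls the size of these errors, but we also need to control their oscillation at every time scale. We achieve this by giving slightly more weight to recent gradients (Definition 1). The simulation error is then bounded by a multiscale energy of the individual agents' gradients (Lemma 5). The observer takes larger steps along the active agent's own past gradients, and thereby earns a surplus proportional to the same energy (Lemma 3). The surplus pays for the error.

### 1.2 Related Work

Cesa-Bianchi et al. [CCD21] extend the model of [CCM20] to partial feedback under stochastic activations. Achddou et al. [ACL24] handle adversarial activations by letting the active agent fetch its neighbors' models. Hsieh et al. [HIMM22] let gradients spread through the network with delays. We keep the original protocol, which has neither mechanism.

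Gatmiry and Schneider [GS24] study experts problems in which a known graph on the *rounds* specifies what each decision sees. They average learners over a fractional cover by cliques, and we use the same averaging step.

The closest work is by Li and Li [LL26] in that model. They beat the clique bound by approximating an ideal sampling rule in operator norm, and they determine the rate on random acyclic graphs. They also derive lower bounds from vectors that are orthogonal along edges; our Lemma 7 is the Euclidean form of that argument. In their setting losses are linear, the schedule is known, and each vertex acts once. Here losses are convex and one network is reused for $T\gg n$ rounds under an unknown schedule, so the adversary can exploit the same sampling error repeatedly. Li and Li further show that undirected parameters do not determine the regret in their model, with a gap polylogarithmic in the number of vertices. The gap in our Theorem 15 is polynomial.

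We use several classical tools. A shared model with individual offsets comes from multitask learning [EP04]. The dyadic splitting in Lemma 2 is the one behind the Rademacher–Menshov inequality. Our treatment of constraints is in the spirit of [CO18], and our updates are implicit as in [KB10]. Theorem 11 uses the Hilbert matrix, the standard example for the logarithmic cost of triangular truncation [KP70]. Section 6 uses graphs of Frankl–Rödl type [FR87] and the fact, due to Haemers [Hae79], that rank can detect structure that the Lovász number misses.

## 2 Model

**Cooperative learning with shared losses.** A network $G$ is a directed graph on agents $[n]$. Let $N[i]$ consist of $i$ and the agents with a link to $i$; we say that $i$ *hears* them. The network is undirected if all links are two-way. We write $|\cdot|$ for the Euclidean norm and $J$ for the all-ones matrix.

The agents are given $G$, a horizon $T\ge2$, and a nonempty closed convex subset $X$ of the unit ball of $\mathbb R^d$. An oblivious adversary fixes agents $i_1,\dots,i_T$ and convex $1$-Lipschitz functions $f_1,\dots,f_T$ on $X$. In round $t$:

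1. Agent $i_t$ is told $t$ and picks $x_t\in X$, based on what it has received so far.
2. The system incurs loss $f_t(x_t)$.
3. Every agent that hears $i_t$ receives $(t,i_t,f_t)$.

**Regret.** The regret is $\sum_t f_t(x_t)-\min_{u\in X}\sum_t f_t(u)$. We denote by $R_T(G)$ the minimax expected regret for the worst choice of $d$ and $X$. Our lower bounds allow shared randomness. Separate copies of gradient descent give $R_T(G)\le\sqrt{nT}$.

**The spectral parameter.** Define
$$\sigma(G)=1+\min\big\{\|W-J\|_{\rm op}:\ W_{ij}\ge0\text{ for all }i,j,\ \ W_{ij}=0\text{ for }j\notin N[i]\big\}.$$
Its covering version is
$$\sigma_f(G)=\min\Big\{\sum_{\emptyset\ne U\subseteq[n]}\nu_U\,\sigma(G[U]):\ \nu_U\ge 0,\ \sum_{U\ni i}\nu_U=1\text{ for all }i\Big\}.$$
A clique has $\sigma=1$, so $\sigma_f(G)\le\min\{\sigma(G),\bar\chi(G)\}$. Below, $W$ is a minimizer in the definition of $\sigma=\sigma(G)$. Note that $W_{ii}\le\sigma$.

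## 3 Warm-up: Linear losses via the dyadic kernel

In this section losses are linear, $f_t(x)=\langle g_t,x\rangle$ with $|g_t|\le1$. Predictions may lie anywhere in $\mathbb R^d$, while the comparator stays in the unit ball. Neighbors then agree on every gradient, which lets us present the main technique on its own.

Let $m=\lceil\log_2T\rceil+1$, and let $\mathcal D$ be the set of dyadic intervals of $\{1,\dots,2^{m-1}\}$. Each round lies in exactly $m$ of them. For sequences $a,b$ of vectors indexed by rounds, padded with zeros after $T$, write
$$a(I)=\sum_{t\in I}a_t,\qquad\langle a,b\rangle=\sum_t\langle a_t,b_t\rangle,\qquad\|a\|^2=\sum_{I\in\mathcal D}|a(I)|^2 .$$
The *dyadic norm* $\|\cdot\|$ is a Hilbert norm, different from the one induced by $\langle\cdot,\cdot\rangle$.

**Definition 1 (Dyadic kernel).** Let $c(s,t)$ be the number of intervals in $\mathcal D$ containing both $s$ and $t$. Set $M_{ts}=1+c(s,t)/m$ for $s<t$, $M_{tt}=1$, and $M_{ts}=0$ for $s>t$. Write $(Ma)_t=\sum_{s\le t}M_{ts}a_s$.

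All nonzero weights lie in $[1,2]$, so $M$ resembles the running sum used by gradient descent. Unlike the running sum, its quadratic form controls the dyadic norm up to a logarithm.

**Lemma 2.** For all sequences $a,b$,
$$\langle a,Ma\rangle=\frac12\Big|\sum_ta_t\Big|^2+\frac{\|a\|^2}{2m}\qquad\text{and}\qquad|\langle a,Mb\rangle|\le3\|a\|\,\|b\|.$$

*Proof.* The matrix $M+M^\top$ has entries $1+c(s,t)/m$, including on the diagonal. This gives the identity.

For the inequality, group the pairs $s<t$ by the smallest dyadic interval $I$ containing both. Then $s$ lies in its left half $I^-$, $t$ lies in its right half $I^+$, and $M_{ts}$ equals a number $M_I\le 2$ depending only on $I$. Hence
$$\langle a,Mb\rangle=\sum_t\langle a_t,b_t\rangle+\sum_{I\in\mathcal D,\,|I|>1}M_I\,\langle a(I^+),b(I^-)\rangle .$$
By Cauchy–Schwarz, the two sums are at most $\|a\|\|b\|$ and $2\|a\|\|b\|$ in absolute value. ∎

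Let $P_j$ be the operator that zeroes a sequence outside the rounds of agent $j$. Fix parameters $\eta,\gamma>0$. For a sequence $g$ define
$$y^\star_t=-\eta\big(M(g+\gamma P_{i_t}g)\big)_t,\qquad e^i=\sum_{j\in[n]}(W_{ij}-1)P_jg,\qquad Q=\sum_{j\in[n]}\|P_jg\|^2. \tag{1}$$
Here $y^\star$ is the trajectory of the observer, $e^i$ is the error in agent $i$'s reweighted view of $g$, and $Q$ is the energy.

**Lemma 3.** For every sequence $g$ and every $u$ with $|u|\le1$,
$$\sum_t\langle g_t,y_t^\star-u\rangle\le\frac1{2\eta}-\frac{\eta\gamma}{2m}Q,\qquad\sum_i\|e^i\|^2\le\sigma^2Q,\qquad\sum_i\|e^i\|\,\|P_ig\|\le\sigma Q.$$

*Proof.* By Lemma 2,
$$\langle g,y^\star\rangle=-\eta\langle g,Mg\rangle-\eta\gamma\sum_j\langle P_jg,MP_jg\rangle\le-\frac\eta2\Big|\sum_tg_t\Big|^2-\frac{\eta\gamma}{2m}Q.$$
Adding $-\langle\sum_tg_t,u\rangle\le\frac\eta2|\sum_tg_t|^2+\frac1{2\eta}$ gives the first claim. The second holds because $W-J$ keeps its operator norm when applied to $n$-tuples from a Hilbert space. The third follows from the second by Cauchy–Schwarz. ∎

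**Theorem 4.** For linear losses and unconstrained predictions, regret $\sqrt{14\,\sigma mT}$ is attainable on every network.

*Proof.* Take $\gamma=6m\sigma$ and play
$$x_t=-\eta\sum_{s<t}M_{ts}\big(W_{i_ti_s}+\gamma\mathbf 1\{i_s=i_t\}\big)g_s.$$
This uses only losses heard by $i_t$. Including the term $s=t$ moves the point by at most $\eta(\sigma+\gamma)$ and turns it into $y_t^\star-\eta(Me^{i_t})_t$. By Lemmas 2 and 3, the regret is at most
$$\frac1{2\eta}-\frac{\eta\gamma}{2m}Q+3\eta\sigma Q+\eta(\sigma+\gamma)T\le\frac1{2\eta}+7\eta m\sigma T.$$
Optimizing $\eta$ finishes the proof. ∎

## 4 Convex losses

We now return to the protocol of Section 2. Different agents extract different gradients from the same loss, so we need a stability argument in addition to the warm-up analysis.

We first extend each loss to $\mathbb R^d$ by
$$F_t(x)=\min_{y\in X}\{f_t(y)+|x-y|\}.$$
This function is convex, $1$-Lipschitz, and equal to $f_t$ on $X$. Let $\Pi$ be the projection onto $X$. For every $y\in X$ we have $f_t(\Pi x)\le f_t(y)+|\Pi x-y|\le f_t(y)+|x-y|$. Therefore
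$$f_t(\Pi x)\le F_t(x)\quad\text{for all }x. \tag{2}$$

> **Algorithm 1: Local simulation, as run by agent $i$**
>
> Set $g^i_t=0$ in rounds that $i$ does not hear. In each round $t$ with $i_t\in N[i]$:
>
> 1. Compute $w_t^i=-\eta\sum_{s<t}M_{ts}\big(W_{ii_s}+\gamma\mathbf 1\{i_s=i_t\}\big)g^i_s$.
> 2. If $i=i_t$, play $x_t=\Pi w_t^i$.
> 3. On receiving $f_t$, let $\tau=\eta(W_{ii_t}+\gamma)$ and set
> $$y_t^i=\arg\min_y\Big\{F_t(y)+\frac{|y-w_t^i|^2}{2\tau}\Big\},\qquad g_t^i=\frac{w_t^i-y_t^i}{\tau}.$$

An inactive agent performs step 1 when it receives $(t,i_t,f_t)$. Optimality in step 3 gives $g_t^i\in\partial F_t(y_t^i)$. In particular $|g_t^i|\le1$ and $|w_t^i-y_t^i|\le\tau$.

The observer exists only in the analysis. It runs steps 1 and 3 in every round, with all weights $W_{ij}$ replaced by $1$. Let $g$ be its sequence of subgradients. Since $M_{tt}=1$, its points from step 3 are exactly the $y_t^\star$ of (1), and $g_t\in\partial F_t(y_t^\star)$. We define $e^i$ and $Q$ from this $g$.

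**Lemma 5.** For every agent $i$,
$$\sum_{t:\,i_t=i}\big(F_t(y_t^i)-F_t(y_t^\star)\big)\le126\,\eta m^2\,\|e^i\|\Big(\|P_ig\|+\frac{36m^2}{\gamma}\|e^i\|\Big).$$

*Proof.* For $j\in N[i]$ let $\delta_j=P_j(g^i-g)$, and put
$$b=\sum_{j\in N[i]}W_{ij}P_jg^i-g=e^i+\sum_{j\in N[i]}W_{ij}\delta_j .$$
On the rounds of an agent $j\in N[i]$, the definitions give
$$y^i-y^\star=-\eta M(b+\gamma\delta_j). \tag{3}$$
Subgradients of a convex function are monotone, so $\langle g^i_t-g_t,\,y^i_t-y_t^\star\rangle\ge0$ in each of these rounds. Summing over them and using Lemma 2,
$$\langle\delta_j,Mb\rangle\le-\gamma\langle\delta_j,M\delta_j\rangle\le-\frac{\gamma}{2m}\|\delta_j\|^2. \tag{4}$$

We use (4) twice. First, multiply it by $W_{ij}\ge0$ and sum over $j\in N[i]$ to get $\langle b-e^i,Mb\rangle\le0$. By Lemma 2,
$$\frac{\|b\|^2}{2m}\le\langle b,Mb\rangle\le\langle e^i,Mb\rangle\le3\|e^i\|\,\|b\|,$$
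so $\|b\|\le6m\|e^i\|$. Second, (4) with $j=i$ gives $\frac\gamma{2m}\|\delta_i\|^2\le3\|\delta_i\|\|b\|$. Hence
$$\gamma\|\delta_i\|\le36m^2\|e^i\|\qquad\text{and}\qquad\|b+\gamma\delta_i\|\le42m^2\|e^i\|.$$
By convexity, (3) and Lemma 2, the sum in the statement is at most
$$-\eta\big\langle P_ig+\delta_i,\ M(b+\gamma\delta_i)\big\rangle\le3\eta\big(\|P_ig\|+\|\delta_i\|\big)\|b+\gamma\delta_i\|.$$
Substituting the two estimates proves the lemma. ∎

**Theorem 6.** For every network, directed or undirected,
$$R_T(G)\le25\sqrt{\sigma_f(G)\,m^3\,T}\le25\sqrt{\sigma(G)\,m^3\,T},\qquad m=\lceil\log_2T\rceil+1 .$$

*Proof.* Run Algorithm 1 with $\gamma=300m^3\sigma$ and fix $u\in X$. We split the regret against $u$ into three parts. By (2) and the Lipschitz property,
$$\sum_t\big(f_t(x_t)-F_t(y_t^{i_t})\big)\le\eta(\sigma+\gamma)T\le301\,\eta m^3\sigma T.$$
By Lemmas 5 and 3,
$$\sum_t\big(F_t(y_t^{i_t})-F_t(y_t^\star)\big)\le126\,\eta m^2\Big(\sigma+\frac{36m^2\sigma^2}\gamma\Big)Q\le142\,\eta m^2\sigma Q.$$
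By convexity and Lemma 3,
$$\sum_t\big(F_t(y_t^\star)-f_t(u)\big)\le\frac1{2\eta}-150\,\eta m^2\sigma Q.$$
The terms in $Q$ have a nonpositive sum, so the regret is at most $\frac1{2\eta}+301\,\eta m^3\sigma T$.

Now let $\nu$ attain $\sigma_f(G)$. For each $U$ in its support, run a copy of the algorithm on $G[U]$ with learning rate $\eta/\sigma(G[U])$. This copy ignores rounds with $i_t\notin U$. Setting all sequences to zero in those rounds leaves the analysis unchanged. Its regret against $u$ on the remaining $T_U$ rounds is therefore at most
$$\frac{\sigma(G[U])}{2\eta}+301\,\eta m^3T_U.$$
The active agent plays the $\nu$-average of the predictions of its copies. By convexity and $\sum_U\nu_UT_U=T$, the regret is at most $\sigma_f(G)/(2\eta)+301\,\eta m^3T$. The best $\eta$ gives $\sqrt{602\,\sigma_f(G)m^3T}$. ∎

Restarting at powers of two removes the need to know $T$, at the cost of a constant factor.

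## 5 Matching lower bounds

Both lower bounds in this section use the orthogonal adversary of Abernethy et al. [ABRT08], with orthogonality required only between a round and the rounds it hears. See [LL26] for the two-expert version.

**Lemma 7.** Fix $i_1,\dots,i_T$. Let $v_1,\dots,v_T$ be vectors of length at most one such that $v_s\perp v_t$ whenever $s<t$ and $i_s\in N[i_t]$. Then $R_T(G)\ge|\sum_tv_t|$. The same bound holds in the setting of Section 3.

*Proof.* Let $X$ be the unit ball, let $O$ be a uniformly random orthogonal matrix, and set $f_t(x)=\langle Ov_t,x\rangle$. If $v_t\neq0$, composing $O$ with the reflection along $v_t$ preserves its law. It also preserves every earlier loss heard by $i_t$, and it negates $f_t$. Thus $\mathbb Ef_t(x_t)=0$, while the best comparator has loss $-|\sum_tv_t|$. ∎

We apply the lemma to $k=\lfloor T/n\rfloor$ *sweeps*, each activating $1,\dots,n$ in order. Leftover rounds get the zero vector. For $T\ge n$ we have $k\ge T/(2n)$.

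**Theorem 8.** Let $G$ be undirected with adjacency matrix $A$, and suppose $\|A-pJ\|_{\rm op}\le\beta$ for some $p\in(0,1)$. For all $T\ge n$,
$$\sqrt{\frac{(1-p)\,nT}{2(1+\beta)}}\ \le\ R_T(G)\ \le\ 25\sqrt{\Big(1+\frac\beta p\Big)m^3T}.$$

*Proof.* For the upper bound, the matrix $A/p$ shows that $\sigma\le1+\beta/p$.

For the lower bound, let $B=(J-A+\beta I)/(1+\beta)$. It has unit diagonal, vanishes on edges, and satisfies $B\succeq\frac{1-p}{1+\beta}J$. So it is the Gram matrix of unit vectors $b_1,\dots,b_n$ that are orthogonal along edges, with $|\sum_ib_i|^2\ge(1-p)n^2/(1+\beta)$. Use a copy of these vectors in a fresh orthogonal subspace for each sweep, and apply Lemma 7. ∎

**Corollary 9.** Let $\ln n/n\le p\le1/2$. With probability $1-o(1)$, the random graph $G\sim G(n,p)$ satisfies, for all $T\ge n$,
$$\Omega\big((n/p)^{1/4}\sqrt T\big)\ \le\ R_T(G)\ \le\ O\big((n/p)^{1/4}\sqrt{T\log^3T}\big).$$
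The same holds for every $pn$-regular graph whose other eigenvalues are $O(\sqrt{pn})$ in absolute value.

*Proof.* In both cases Theorem 8 applies with $\beta=O(\sqrt{pn})$. For the random graph we use that $\|A-\mathbb EA\|_{\rm op}=O(\sqrt{pn})$ with probability $1-o(1)$ when $pn\ge\ln n$ [LR15, Theorem 5.2]. ∎

Taking $p=1/2$ gives the rate $n^{1/4}\sqrt T$ for almost every network. Thus both $\sqrt{\alpha T}$ and $\sqrt{\bar\chi T}$ are off by a polynomial factor when $T\ge n$ is polynomial in $n$.

**Remark 10.** Dependence between losses is essential here. Suppose $G$ is undirected and the losses are i.i.d. Averaged stochastic gradient descent on $\ell-1$ heard losses has expected excess loss $O(\ell^{-1/2})$. Following the layering argument of Lykouris, Tardos and Wali [LTW20], put each round in the first layer that contains no earlier round heard by its agent. A layer holds at most $\alpha$ rounds, and a round in layer $\ell$ has heard at least $\ell-1$ losses. The total expected excess loss is therefore $O(\sqrt{\alpha T})$ for every fixed schedule.

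We next show that the dependence on $\log T$ cannot be removed from Theorem 6. In a *tournament*, exactly one agent of each pair hears the other. Encode it by the strictly lower triangular matrix $Z$ with, for $j<i$, $Z_{ij}=-1$ if $i$ hears $j$ and $Z_{ij}=1$ otherwise. Let $H_k=\sum_{l\le k}1/l$.

**Theorem 11.** Let $G$ be a tournament, $\zeta=\|Z\|_{\rm op}$, $T\ge n$ and $k=\lfloor T/n\rfloor$. Then $\sigma(G)\le1+2\zeta$ and
$$R_T(G)^2\ge\frac{n^2kH_k}{1+H_k+6\zeta}.$$

*Proof.* Let $A_{ij}=1$ if $i$ hears $j\ne i$, and $A_{ij}=0$ otherwise. Then $A+A^\top=J-I$ and $A^\top-A=Z-Z^\top$. The matrix $2A+I$ differs from $J$ by $A-A^\top$, which proves the bound on $\sigma$.

Let $L$ be the $k\times k$ matrix with $L_{ll'}=1/(l-l')$ for $l>l'$ and zeros elsewhere. Index rounds by (sweep, agent). With $\varepsilon=1/(1+H_k+6\zeta)$, define
$$\Gamma=I+\varepsilon\big[I\otimes(J-I+Z+Z^\top)+L\otimes A^\top+L^\top\otimes A\big].$$
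This symmetric matrix has unit diagonal. Its entry for a round $(l,i)$ and an earlier round $(l',j)$ is $\varepsilon(1+Z_{ij})$ if $l=l'$, and $\varepsilon L_{ll'}A_{ji}$ if $l>l'$. Both vanish when $j\in N[i]$.

Put $\Lambda=I+(L+L^\top)/2$. Then
$$\Gamma=I+\varepsilon\big[\Lambda\otimes(J-I)+I\otimes(Z+Z^\top)+\tfrac12(L-L^\top)\otimes(Z-Z^\top)\big].$$
The Toeplitz matrix $\Lambda$ has the positive integrable symbol $1+\sum_{l\ge1}\cos(lx)/l=1-\ln|2\sin(x/2)|$, so $\Lambda\succeq0$. Its row sums give $\|\Lambda\|_{\rm op}\le1+H_k$. Hilbert's inequality gives $\|L-L^\top\|_{\rm op}\le\pi$. Therefore
$$\Gamma\succeq\varepsilon\,\Lambda\otimes J+\big(1-\varepsilon(1+H_k+2\zeta+\pi\zeta)\big)I\succeq\varepsilon\,\Lambda\otimes J\succeq0 .$$
So $\Gamma$ is the Gram matrix of vectors satisfying Lemma 7. The entries of $\Lambda$ sum to $k+\sum_{l\le k}(k-l)/l=kH_k$, which gives $|\sum_tv_t|^2\ge\varepsilon n^2kH_k$. ∎

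**Corollary 12.** For every tournament, $R_T(G)/\sqrt{nT}\to1$ as $T\to\infty$. A uniformly random tournament satisfies, with probability $1-o(1)$ and for all $T\ge n^2$,
$$\Omega\big(\min\{n,\sqrt n\log T\}\big)\ \le\ R_T(G)^2/T\ \le\ O\big(\min\{n,\sqrt n\log^3T\}\big).$$
In the setting of Section 3, the lower bound is tight up to a constant.

*Proof.* The limit follows from Theorem 11 and $R_T\le\sqrt{nT}$. An $n\times n$ matrix with independent, centered entries in $[-1,1]$ has norm $O(\sqrt n)$ with probability $1-o(1)$ [Ver18, Theorem 4.4.5], so $\zeta=O(\sqrt n)$. Also $H_k\ge\frac12\ln T$ for $T\ge n^2$. Now apply Theorems 11, 6 and 4. ∎

## 6 The Lovász number does not determine the regret

For undirected $G$, the Lovász number $\vartheta(G)$ is the least value of $\max_iK_{ii}$ over symmetric matrices $K\succeq J$ that vanish on distinct nonadjacent pairs. It lies between $\alpha$ and $\bar\chi$ [Lov79]. Taking $K=(W+W^\top)/2+(\sigma-1)I$ shows that $\vartheta\le2\sigma$.

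There is a simple reason to expect regret $\sqrt{\vartheta T}$. Let $w_t=-\eta\sum_{s<t}K_{i_ti_s}g_s$ for an optimal $K$, where $|g_s|\le 1$. Since $K\succeq J$,
$$\sum_t\langle g_t,w_t\rangle\le-\frac\eta2\Big|\sum_tg_t\Big|^2+\frac{\eta\vartheta T}2.$$
If the active agent could announce some $g_t\in\partial F_t(w_t)$, then by (2) playing $\Pi w_t$ would have regret at most $\frac1{2\eta}+\frac{\eta\vartheta T}2$, which is $\sqrt{\vartheta T}$ for the best $\eta$. We show that without this announcement the bound fails by a polynomial factor, even for linear losses.

The obstruction is a low-dimensional embedding in which all edges have the same angle. The losses heard by an agent then determine a hidden comparator in almost every direction, except the one that matters to that agent.

**Lemma 13.** Let $n\ge10$ and $0<c\le1/(2048\ln n)$. Suppose there are unit vectors $z_1,\dots,z_n\in\mathbb R^r$ with $\langle z_i,z_j\rangle=c$ on every edge of $G$. Then for all $T\ge n$,
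$$R_T(G)\ge\frac1{120}\sqrt{\frac{c\,nT}{r+1}},$$
and linear losses suffice.

*Proof.* Put $a_i=(z_i,\sqrt c)\in\mathbb R^{r+1}$, $D=10\sqrt{r+1}$, $h=4\sqrt{\ln n}$, and
$$X=\{x:\ |x|\le1,\ |\langle a_i,x\rangle|\le h/D\text{ for all }i\}.$$
Draw $\omega\sim\mathcal N(0,I_{r+1})$ and let $Y_i=\langle a_i,\omega\rangle$, which has variance $1+c\le2$. Use $k=\lfloor T/n\rfloor$ sweeps followed by zero losses, and let $\varepsilon=\sqrt{c/k}$. In a round $t$ of agent $i$, draw $\xi_t\sim\mathcal N(\varepsilon Y_i,1)$ independently given $\omega$, and set
$$f_t(x)=-\tfrac12\operatorname{sign}(\xi_t)\langle a_i,x\rangle .$$

*The comparator.* Let $\mathcal E$ be the event $\omega/D\in X$. Take $u=\omega/D$ on $\mathcal E$ and $u=0$ otherwise. Markov's inequality and the Gaussian tail bound give $\mathbb P(\mathcal E^c)\le0.01+2n^{-3}\le0.012$.

We have $\mathbb E[\operatorname{sign}\xi_t\mid\omega]=\varphi(\varepsilon Y_i)$, where $\varphi=2\Phi-1$ and $\Phi$ is the standard normal distribution function. Gaussian integration by parts gives
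$$\mathbb E[Y_i\varphi(\varepsilon Y_i)]=\sqrt{2/\pi}\,\frac{\varepsilon(1+c)}{\sqrt{1+\varepsilon^2(1+c)}}\ge0.99\sqrt{2/\pi}\,\varepsilon(1+c).$$
Since $|\varphi(x)|\le\sqrt{2/\pi}\,|x|$, Cauchy–Schwarz bounds the contribution of $\mathcal E^c$ to this expectation by $\sqrt{2/\pi}\,\varepsilon(1+c)\sqrt{3\cdot0.012}$. Thus $\mathbb E[Y_i\varphi(\varepsilon Y_i)\mathbf 1_{\mathcal E}]\ge\varepsilon/2$, and $\mathbb Ef_t(u)\le-\varepsilon/(4D)$.

*The agent.* Let $\mathcal F$ be generated by the $Y_j$ of the neighbors $j\neq i$ and by all earlier $\xi_s$ that $i$ hears. It contains the agent's view of the losses. Let $\hat Y=\mathbb E[Y_i\mid\mathcal F]$.

The vector $(z_i,-\sqrt c)$ is orthogonal to $a_j$ for every neighbor $j$, and it is at distance $2\sqrt c$ from $a_i$. So the neighbors' $Y_j$ explain at most $4c$ of the variance of $Y_i$. Given these, the neighbors' $\xi_s$ carry only independent noise. If $v\le2$ is the remaining variance, the agent's own observations leave at least $v/(1+k\varepsilon^2v)\ge v-4c$. Hence $\mathbb E\hat Y^2\le8c$.

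Given $\mathcal F$, the variable $\xi_t$ is Gaussian with mean $\varepsilon\hat Y$ and variance at least one. So $|\mathbb E[\operatorname{sign}\xi_t\mid\mathcal F]|\le\varepsilon|\hat Y|$. Since $x_t\in X$ and $h\sqrt{8c}\le1/4$,
$$\mathbb Ef_t(x_t)\ge-\frac{h}{2D}\,\varepsilon\sqrt{8c}\ge-\frac{\varepsilon}{8D}.$$
The expected regret is therefore at least $nk\varepsilon/(8D)=n\sqrt{ck}/(8D)$. Finally use $k\ge T/(2n)$. ∎

It remains to find such an embedding for a graph with small Lovász number. We sample points of a hypercube and join those at one prescribed distance. The underlying distance graph has large positive eigenvalues but only tiny negative ones, and the Lovász number can be bounded using the latter. The proof is in Appendix A.

**Lemma 14.** Let $q$ be a large multiple of $4$, and set $n=q^q$, $r=q^5$ and $c=q^{-2}$. There are unit vectors $z_1,\dots,z_n\in\mathbb R^r$ such that the graph joining the pairs with $\langle z_i,z_j\rangle=c$ has $\vartheta\le n^{1/2+o(1)}$ as $q\to\infty$.

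**Theorem 15.** For infinitely many $n$ there is an undirected network on $n$ agents with
$$\vartheta(G)\le n^{1/2+o(1)}\qquad\text{and}\qquad R_T(G)\ge n^{1/2-o(1)}\sqrt T\quad\text{for all }T\ge n.$$

*Proof.* In Lemma 14 we have $c\ln n=(\ln q)/q\to0$ and $c/(r+1)=n^{-o(1)}$. Apply Lemma 13. ∎

**Remark 16.** Cliques in this graph have at most $r$ vertices, since their Gram matrices are nonsingular. Add $\lceil\sqrt n\rceil$ isolated agents to it, and do the same to $G(n,1/2)$. Since $\vartheta$ is additive over disjoint unions, both networks have $\alpha,\vartheta=n^{1/2+o(1)}$ and $\bar\chi=n^{1-o(1)}$. Yet at $T=n^2$ their regrets are $n^{1/2+o(1)}\sqrt T$ and $n^{1/4+o(1)}\sqrt T$. So the exponents of the three classical parameters, even taken together, do not determine the exponent of the regret.

## 7 Conclusion

We showed that agents who share only their losses can cooperate through expanders, and that this gives the minimax regret on almost every network up to a logarithmic factor. Three questions remain open.

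- We do not determine the rate on every network. Theorem 15 rules out the Lovász number, and we do not know whether $\sigma_f$ is always tight up to logarithms.
- The best power of $\log T$ under the square root in Theorem 6 lies between one and three. On undirected networks the logarithm may be unnecessary.
- The dyadic kernel uses the round number, whereas the clique algorithm of [CCM20] needs no common clock. We do not know whether our bound can be attained without one.

## A Supplementary material from Section 6

**Lemma 14 restated.** Let $q$ be a large multiple of $4$, and set $n=q^q$, $r=q^5$ and $c=q^{-2}$. There are unit vectors $z_1,\dots,z_n\in\mathbb R^r$ such that the graph joining the pairs with $\langle z_i,z_j\rangle=c$ has $\vartheta\le n^{1/2+o(1)}$.

We use the matrix Chernoff bound [Tro15, Theorem 5.1.1]. For independent positive semidefinite $N\times N$ matrices $S_j$ of norm at most $b$,
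$$\mathbb E\Big\|\sum_jS_j\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb ES_j\Big\|_{\rm op}+b\ln N. \tag{5}$$

*Proof.* Give $\Omega=\{\pm1\}^r$ the uniform measure. The condition $\langle x,y\rangle=cr$ means that $x$ and $y$ differ in $(q^5-q^3)/2$ coordinates, which is an even number. By the entropy estimate for binomial coefficients, its probability $p$ satisfies
$$p\ge\frac{e^{-c^2r}}{r+1}=\frac{e^{-q}}{r+1}=n^{-o(1)}.$$
Let $\kappa(x,y)=\mathbf 1\{\langle x,y\rangle=cr\}/p$ and $\rho=(pn)^{-1/2}<1$.

*The spectrum.* Let $\chi_S(x)=\prod_{a\in S}x_a$, and let $\xi$ be uniform on $\{\xi\in\Omega:\sum_a\xi_a=cr\}$. Then
$$\kappa(x,y)=\sum_{S\subseteq[r]}\mu_{|S|}\chi_S(x)\chi_S(y),\qquad\mu_{|S|}=\mathbb E\chi_S(\xi),\qquad\sum_S\mu_{|S|}^2=\frac1p,$$
where the last identity is Parseval's. We have $\mu_0=1$ and $\mu_1=c$. Since $\prod_a\xi_a=1$, also $\mu_{r-\ell}=\mu_\ell$. Multiplying $\chi_S(\xi)$ by $\sum_a\xi_a$ gives
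$$cr\,\mu_\ell=\ell\mu_{\ell-1}+(r-\ell)\mu_{\ell+1}.$$
Suppose $1\le\ell\le c^2r/4=q/4$ and $\mu_\ell\ge\frac c2\mu_{\ell-1}>0$. Then $(r-\ell)\mu_{\ell+1}\ge(cr-2\ell/c)\mu_\ell\ge\frac{cr}2\mu_\ell$, so $\mu_{\ell+1}\ge\frac c2\mu_\ell$. By induction and symmetry, $\mu_\ell>0$ for $\ell\le q/4$ and for $\ell\ge r-q/4$.

For all other $\ell$ we have $\binom r\ell\ge(4r/q)^{q/4}\ge n$, and Parseval's identity gives $|\mu_\ell|\le\rho$. Thus $\mu_\ell\ge-\rho$ for every $\ell$.

Split $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ collects the terms with $\mu_{|S|}>\rho$. These include the constant term, so $\kappa_1-1$ is a positive semidefinite kernel. Moreover $|\kappa_1|\le1/(p\rho)=\sqrt{n/p}$. The kernel $\kappa_2$ has operator norm at most $\rho$ on $L^2(\Omega)$, and for all $x,y$,
$$\mathbb E_{y'}\,\kappa_2(x,y')^2\le1/p,\qquad|\kappa_2(x,y)|\le1/p+\sqrt{n/p}\le2\sqrt{n/p}.$$

*Sampling.* Draw $x_1,\dots,x_n$ independently from $\Omega$ and put $z_i=x_i/\sqrt r$. Let $\Delta_{ij}=\kappa_2(x_i,x_j)$ for $i\ne j$, and $\Delta_{ii}=0$. For $U\subseteq[n]$, let $\Delta_U$ keep only the entries with $i\in U$ and $j\notin U$. The matrix $\Delta$ is four times the average of $\Delta_U$ over all $U$, so it suffices to bound $\mathbb E\|\Delta_U\|_{\rm op}$ for a fixed $U$.

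Let $v(x)=(\kappa_2(x,x_j))_{j\notin U}$. Given $(x_j)_{j\notin U}$, the rows $v(x_i)$ for $i\in U$ are independent. By (5),
$$\mathbb E\|\Delta_U\|_{\rm op}^2\le2n\,\mathbb E\big\|\mathbb E_x\,v(x)v(x)^\top\big\|_{\rm op}+\ln n\cdot\mathbb E\max_x|v(x)|^2 .$$
We bound both expectations by (5) in dimension $2^r$.

- The matrix $\mathbb E_x\,v(x)v(x)^\top$ is the Gram matrix of the functions $\kappa_2(\cdot,x_j)$. Its norm equals that of $\sum_{j\notin U}\kappa_2(\cdot,x_j)\otimes\kappa_2(\cdot,x_j)$ on $L^2(\Omega)$. Each summand has norm at most $1/p$, and its mean has norm at most $\rho^2$. So the first expectation is at most $2n\rho^2+r/p\le3r/p$.
- The quantity $\max_x|v(x)|^2$ is the norm of the sum over $j\notin U$ of the diagonal matrices with entries $(\kappa_2(x,x_j)^2)_{x\in\Omega}$. Each has norm at most $4n/p$, and its mean has norm at most $1/p$. So the second expectation is at most $2n/p+4nr/p\le 6nr/p$.

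Hence $\mathbb E\|\Delta_U\|_{\rm op}^2\le6nr(1+\ln n)/p=n^{1+o(1)}$. We can therefore fix a sample with $\|\Delta\|_{\rm op}\le n^{1/2+o(1)}$.

*The certificate.* Let
$$K=\big(\kappa_1(x_i,x_j)\big)_{i,j}+\Delta+\|\Delta\|_{\rm op}I.$$
Then $K\succeq J$. For $i\ne j$ we have $K_{ij}=\kappa(x_i,x_j)$, which vanishes on nonadjacent pairs. The diagonal entries are at most $\sqrt{n/p}+\|\Delta\|_{\rm op}\le n^{1/2+o(1)}$, which bounds $\vartheta$ as claimed. ∎
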